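# Scaling Law for Downsampling in Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Ma, Ma and Li propose that, under a Zipf covariance spectrum with exponent $\alpha$, the excess Bayesian loss of a forecaster with $d$ input dimensions scales as $d^{1-\alpha}$, and that downsampling acts only by changing $d$. We determine how far downsampling can improve this rate for Gaussian fractionally integrated noise with $1<\alpha<3$, $\alpha\ne2$, forecast $S$ steps ahead by a shift-equivariant model.

The best uniform stride gives a relative excess loss of order $\min(d^{-1/2},S/d)$, whatever $\alpha$ is. The best $d$ freely chosen frames give order $d^{-\alpha}S/(S+d)$. For $1\ll d\ll S$, and for fractional Brownian motion as $d\to\infty$, we find the exact constant and show that optimal lags follow an explicit Beta law. The lower bound covers all lag sets and all weights. For fractional Brownian motion with $1<\alpha<2$, the best $d$ consecutive patch means give $d^{-\alpha-2}$, again with the exact constant.

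## 1 Introduction

Forecasting models often shorten their input before using it, by skipping frames or averaging them in patches. Shi et al. [1] place this practice inside a scaling law. They assume covariance eigenvalues $\lambda_i\propto i^{-\alpha}$ and derive a Bayesian loss that exceeds its limit by about $d^{1-\alpha}$ when $d$ dimensions are visible. Their Appendix F models downsampling as a reduction of $d$, interchangeable with a shorter horizon. They leave open how the prediction length $S$ affects the optimal horizon.

We ask how small the Bayesian loss can be when only $d$ frames are kept. We work with the standard Gaussian series that have a Zipf spectrum, for $1<\alpha<3$ and $\alpha\neq2$, and with forecasters that commute with a shift of level. In this setting **the position of the frames changes the scaling exponent**.

Our contributions are:

1. **The order of the loss for every budget, horizon and prediction length** (Theorem 1). Relative to $d^{1-\alpha}$, freely chosen frames gain one power of $d$ when $d\le S$ and two when $S$ is fixed. No choice of frames gains more.
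2. **The exact constant and the optimal lags** when $1\ll d\ll S$, and in continuous time (Theorem 2). The main step is a lower bound that assumes no regularity of the lags and no sign condition on the weights.
3. **The exact constant for patch means**, in continuous time with $1<\alpha<2$ (Theorem 3).

The same lower bound gives the optimal constant, over all sampling designs, for integrating fractional Brownian motion against a positive continuous weight (Corollary 5).

## 2 Related Work

### 2.1 Horizon and Downsampling in Forecasting

Recent work studies why long windows help [2], how to choose a patch length [3], and whether adaptive patches beat tuned uniform ones [4]. For one-step prediction of stationary long-memory series from $H$ consecutive frames, the excess loss has order $1/H$ [5]. The horizon term in Theorem 1 is the multi-step analogue of that rate.

The predictor of fractional Brownian motion from its whole past is classical [6, 7]. The closest work on our question is by Garcin [8], who optimizes a small number of lags numerically. Theorem 2 solves that problem asymptotically.

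### 2.2 Sampling Designs and Related Theory

Choosing lags is a quadrature problem for a random integrand. Sacks and Ylvisaker [9] found the optimal constants for processes like Brownian motion and its integral. For fractional smoothness on a bounded interval, the optimal order is known; see Ritter [10], whose account includes the bump-function method used in Appendix B. Stein [11] and Benhenni [12] obtained zeta-function constants for equally spaced designs and for quantiles of a regular density. Our upper bound adapts their type of calculation to a singular weight on a half-line. To our knowledge, a matching constant over *all* designs was not known for fractional smoothness.

Our lower bound builds on two earlier ideas. Equal spacing is optimal for periodic quadrature on classes defined by differential operators with real spectrum [13]. A power-law energy can be minimized by writing it as a mixture of kernels with a common minimizer, as Cohn and Kumar [14] do for equally weighted points. We give a local argument that allows signed weights and a varying density of points.

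## 3 Theory for Downsampling in Time Series Forecasting

### 3.1 Formulation

#### 3.1.1 The Series

Fix $\alpha\in(1,3)\setminus\{2\}$. The **discrete model** is fractionally integrated noise: a series $(x_j)_{j\in\mathbb Z}$ with centered Gaussian increments and

$$\operatorname{Var}\sum_j c_jx_j=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_jc_je^{ij\omega}\Big|^2\,|2\sin(\omega/2)|^{-\alpha}\,d\omega$$

for finitely supported $c$ with $\sum c_j=0$.

The **continuous model** has real times and spectral density $|\omega|^{-\alpha}$ on $\mathbb R$. It is fractional Brownian motion with Hurst index $(\alpha-1)/2$, and is the scaling limit of the discrete model. Its covariance eigenvalues on a window satisfy the Zipf law $\lambda_i\sim c\,i^{-\alpha}$ [15]. We exclude $\alpha=2$, the random walk, because one frame then suffices.

Constants $c,C$ and those implied by $\asymp$ depend only on $\alpha$ unless indicated.

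#### 3.1.2 The Loss

A forecaster with a nonempty lag set $T$ sees only $(x_{-j})_{j\in T}$ and predicts $x_S$. It may be nonlinear, but it is **shift-equivariant**: adding a constant to its inputs adds that constant to its output. Instance normalization, used in the experiments of [1], enforces this property.

Let $L_S(T)$ be the least mean squared error of such a forecaster, and let $L_S^\infty$ be its value given the whole past. Define

$$\mathcal E(T)=\frac{L_S(T)}{L_S^\infty}-1,\qquad \mathcal E^*(d,H,S)=\inf\{\mathcal E(T):T\subset[0,H],\ |T|\le d\}.$$

We allow $H=\infty$. In the discrete model lags are integers. In the continuous model they are real, and we set $S=1$ by self-similarity.

### 3.2 Bayesian Loss after Downsampling

#### 3.2.1 Order of the Loss

**Theorem 1.** *In the discrete model, for all integers $d,S\ge1$ and $H\ge0$,*

$$\mathcal E^*(d,H,S)\asymp \frac{S}{S+d}\,d^{-\alpha}+\frac{S}{S+H}.$$

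*For every integer stride $k\ge1$,*

$$\mathcal E(\{0,k,\dots,(d-1)k\})\asymp\frac{k-1}{k+S}+\frac{S}{S+(d-1)k}.$$

#### 3.2.2 The Exact Constant

Put

$$w(t)=\frac{t^{-\alpha/2}}{1+t},\qquad a=\frac1{\alpha+1},\qquad K_\alpha=\frac{\alpha-1}{\Gamma(1-\alpha/2)^2},\qquad Z_\beta=\frac{2\zeta(\beta)}{(2\pi)^\beta}.$$

Then $\int_0^\infty w^{2a}=B(a,a)$, where $B$ is the Beta function. Let $\rho^*$ be the probability density proportional to $w^{2a}$.

**Theorem 2.** *Let $d\to\infty$ and $H/(Sd^\alpha)\to\infty$. In the discrete model assume also $d/S\to0$. Then, in either model,*

$$d^\alpha\,\mathcal E^*(d,H,S)\longrightarrow C_\alpha:=K_\alpha Z_\alpha\Big(\int_0^\infty w^{2a}\Big)^{\alpha+1}.$$

*The limit is attained by lag $0$ together with $S$ times the $i/d$ quantiles of $\rho^*$, $1\le i<d$, capped at $H$ and rounded down in the discrete model. For every sequence of lag sets attaining the limit, $d^{-1}\sum_{j\in T}\delta_{j/S}$ converges weakly to $\rho^*$.*

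Thus, for optimal lags, $j/(j+S)$ is asymptotically $\mathrm{Beta}(a,a)$ distributed.

Choosing each of the $d$ lags from the differences already observed cannot beat $\mathcal E^*$. By successive Gaussian conditioning, the final conditional variance is $L_S(T)$ for the realized set $T$. This is the standard argument that adaptation does not help [10].

#### 3.2.3 Patch Means

Let $\mathcal E^{\rm patch}(d)$ be the least relative excess loss of a shift-equivariant forecaster that sees the means of $x_{-t}$ over $d$ consecutive intervals. The endpoints $0\le t_0<\dots<t_d$ are chosen freely.

**Theorem 3.** *In the continuous model with $1<\alpha<2$,*

$$\lim_{d\to\infty}d^{\alpha+2}\,\mathcal E^{\rm patch}(d)=K_\alpha Z_{\alpha+2}\Big(\int_0^\infty|w'|^{2/(\alpha+3)}\Big)^{\alpha+3}.$$

#### 3.2.4 Two Consequences

The loss in [1] covers all of the next $S$ frames. Our results extend to it.

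**Corollary 4.** *In the discrete model, replace $\mathcal E(T)$ by $\sum_{s\le S}L_s(T)/\sum_{s\le S}L_s^\infty-1$. Theorem 1 holds unchanged. Theorem 2 holds with $w$ replaced, in $C_\alpha$ and $\rho^*$, by*

$$\bar w(t)=\Big(\alpha\,t^{-\alpha}\int_0^1\frac{\tau^\alpha}{(t+\tau)^2}\,d\tau\Big)^{1/2}.$$

**Corollary 5.** *Let $X$ be standard fractional Brownian motion with Hurst index $h\in(0,1)$, and let $v$ be positive and continuous on $[0,1]$. As $d\to\infty$, the least mean squared error for estimating $\int_0^1v(t)X_t\,dt$ from any $d$ values of $X$ is asymptotic to*

$$|\zeta(-2h)|\Big(\int_0^1v^{1/(h+1)}\Big)^{2h+2}d^{-2h-1}.$$

### 3.3 Optimal Horizon under Each Scheme

Optimizing in Theorem 1 gives the following orders for large $d$.

| Frames kept | Relative excess loss | Horizon needed |
|---|---|---|
| The last $d$ | $S/(S+d)$ | $d$ |
| Best uniform stride | $\min(d^{-1/2},\,S/d)$ | $\max(S\sqrt d,\,d)$ |
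| Best free lags | $d^{-\alpha}S/(S+d)$ | $(S+d)\,d^\alpha$ |

For the middle row, every $k\ge2$ costs at least $cd^{-1/2}$, and $k=\lceil S/\sqrt d\rceil$ attains the stated order. So **uniform downsampling improves the order of the loss exactly when $1\ll d\ll S^2$**. The Zipf exponent enters the rate only in the last row.

## 4 Numerical Illustration

For $\alpha=3/2$, Theorem 2 gives $C_\alpha\approx0.463$. In the continuous model, small lag sets can be evaluated directly from the covariance.

| Lags | $\mathcal E$ | $(C_\alpha/\mathcal E)^{1/\alpha}$ |
|---|---|---|
| $\{0\}$ | 0.198 | 1.76 |
| $\{0,1\}$ | 0.095 | 2.87 |
| $\{0,\,0.35,\,1/0.35\}$ | 0.060 | 3.93 |

For optimal lags the last column is asymptotic to $d$. Here it already grows by about one per added lag. The proofs do not use these values.

## 5 Discussion and Conclusion

### 5.1 Limitation and Discussion

Our results concern the Bayesian term for a known Gaussian law and do not include the cost of learning the weights. The models share the Zipf spectrum of [1], but we do not claim that they satisfy all of its intrinsic-space assumptions.

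The lower bounds concern retained frames and patch means. Some restriction on the features is necessary, since the Bayes forecast is itself one linear feature. When $d$ is comparable to or larger than $S$, we obtain the order but not the constant.

### 5.2 Conclusion

For these series, the number of retained dimensions does not determine the loss after downsampling. With $1\ll d\ll S$ frames, the best uniform stride gives order $d^{-1/2}$. Lags at the quantiles in Theorem 2 give $C_\alpha d^{-\alpha}$, and no other choice of frames improves the exponent or the constant.

## Appendix A. Reduction of the Loss to an Energy

### A.1 The Forecast from the Whole Past

Write $p=\alpha/2$ and $(1-z)^{-p}=\sum c_iz^i$. The increments of the discrete series have the outer Wold filter $(1-z)^{1-p}$. Their unit-variance innovations $\xi$ are therefore obtained by applying $(1-z)^p$ to $x$, where $z$ is the backward shift. The error of the best forecast is $\sum_{i<S}c_i\xi_{S-i}$, so

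$$L_S^\infty=\sum_{i<S}c_i^2\sim\frac{S^{\alpha-1}}{(\alpha-1)\Gamma(p)^2}.\tag{1}$$

The forecast applies $F(z)=1-(1-z)^p\sum_{i<S}c_iz^i$ to $x_S$. We have $F(0)=0$ and $F(1)=1$. The recursion $(i+1)c_{i+1}=(i+p)c_i$ gives $F'(z)=Sc_Sz^{S-1}(1-z)^{p-1}$. Hence the forecast is

$$x_0+\sum_{j\ge1}\pi_S(j)(x_{-j}-x_0),\qquad \pi_S(j)=\frac{Sc_S}{j+S}(-1)^j\binom{p-1}{j}.\tag{2}$$

These weights have one sign, and $|\pi_S(j)|\asymp(S/j)^p/(j+S)$. The sum converges absolutely in $L^2$.

From now on we place lag $j$ at $t=j/S$. The weights form the measure

$$W=\frac1S\sum_{j\ge1}v_S(j/S)\,\delta_{j/S},\qquad v_S(j/S)=S\pi_S(j).$$

Here $|v_S|\asymp w$. By Stirling's formula, $v_S\to\gamma w$ locally uniformly on $(0,\infty)$ as $S\to\infty$, where $\gamma=1/(\Gamma(p)\Gamma(1-p))$.

In the continuous model the weights are $W=\gamma w\,dt$, and the Bayes loss is the coefficient of $S^{\alpha-1}$ in (1). Indeed, the rescaled covariances of increments converge, and $w(t)t^{(\alpha-1)/2}$ is decreasing and integrable. So the error variance of (2), and its orthogonality to past increments, pass to the limit by dominated convergence.

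We also use other measures $W$ of these two forms, with a lattice density $v_S$ or a Lebesgue density. Call $W$ **$A$-bounded** if its density is at most $Aw$ in absolute value. Say that the weights **converge to $v$** if the densities converge locally uniformly to a continuous function $v$.

### A.2 The Energy

By Gaussianity, the best shift-equivariant forecast from $T$ is linear. Its weights form a signed measure $\nu$ on $T$ of mass one. Its difference from the Bayes forecast is the functional

$$\mu=\delta_0+\int(\delta_t-\delta_0)\,W(dt)-\nu,$$

which equals $W-\nu$ on $(0,\infty)$. Define

$$Q_\beta(\mu)=\frac1{2\pi}\int_{\mathbb R}\frac{|\hat\mu(\omega)|^2}{|\omega|^{\beta}}\,d\omega,\qquad V(\mu)=\frac1{2\pi}\int_{-\pi S}^{\pi S}\frac{|\hat\mu(\omega)|^2}{|2S\sin(\omega/2S)|^{\alpha}}\,d\omega.$$

Write $Q=Q_\alpha$, and set $V=Q$ in the continuous model. Orthogonality gives

$$\mathcal E(T)=\frac{S^{\alpha-1}}{L_S^\infty}\,\min_\nu V(\mu).\tag{3}$$

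For compactly supported measures of mass zero, the bilinear form of $Q$ is the covariance form of fractional Brownian motion:

$$Q(\mu,\tilde\mu)=-c\iint|t-t'|^{\alpha-1}\,\mu(dt)\,\tilde\mu(dt').\tag{4}$$

In the discrete model $\hat\mu$ has period $2\pi S$. Folding $Q$ onto one period and comparing multipliers gives, for every $\varepsilon>0$,

$$V(\mu)\asymp Q(\mu),\qquad V(\mu)\le(1+\varepsilon)Q(\mu)+C_\varepsilon S^{1-\alpha}\sum_t\mu(\{t\})^2.\tag{5}$$

The second bound uses Parseval's identity and $|2S\sin(\omega/2S)|^{-\alpha}\le(1+\varepsilon)|\omega|^{-\alpha}+C_\varepsilon S^{-\alpha}$ for $|\omega|\le\pi S$.

## Appendix B. Deduction of the Order

Write $\|\mu\|$ for total variation. By Fourier duality, $Q(\mu)^{1/2}$ is the supremum of $\langle\mu,g\rangle$ over Schwartz functions with $\frac1{2\pi}\int|\omega|^\alpha|\hat g|^2\le1$.

**Lemma 6.** *Let $I_i$ be finitely many compact intervals with disjoint interiors. Let $\mu_i$ be a measure on $I_i$ that annihilates affine functions; constants suffice if $\alpha<2$. Then*

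$$Q\Big(\sum_i\mu_i\Big)\le C\sum_i\|\mu_i\|^2|I_i|^{\alpha-1}.$$

*Proof.* Define

$$[g]_I^2=\iint_{I^2}\frac{|g(t)-g(t')|^2}{|t-t'|^{\alpha+1}}\quad(\alpha<2),\qquad [g]_I^2=\iint_{I^2}\frac{|g'(t)-g'(t')|^2}{|t-t'|^{\alpha-1}}\quad(\alpha>2).$$

Then $\sum_i[g]_{I_i}^2\le[g]_{\mathbb R}^2=C\int|\omega|^\alpha|\hat g|^2$.

For $\alpha<2$, the embedding $H^{\alpha/2}(0,1)\subset C[0,1]$ [16, Theorem 8.2] and scaling show that $g$ is within $C|I|^{(\alpha-1)/2}[g]_I$ of its mean on $I$. For $\alpha>2$, $g$ is within the same distance of an affine function. This follows by integrating $g'$, whose squared $L^2(I)$ distance from its mean is at most $|I|^{\alpha-2}[g]_I^2$.

Thus $|\langle\mu_i,g\rangle|\le C\|\mu_i\||I_i|^{(\alpha-1)/2}[g]_{I_i}$. Sum over $i$ and apply Cauchy–Schwarz. ∎

**The interpolation rule.** Take $0<t_1<\dots<t_n$ with $t_n\ge1$, and put $\Delta_i=t_{i+1}-t_i$. Use the lags $0$ and $\tilde t_i=\lfloor St_i\rfloor/S$, with $\tilde t_i=t_i$ in the continuous model. Weight already on a lag stays there. Move the rest of $W$ as follows:

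- the weight on $(0,\tilde t_1)$ goes to $0$;
- the weight on $(\tilde t_i,\tilde t_{i+1})$ goes to the two endpoints, preserving mass and first moment;
- the weight on $(\tilde t_n,\infty)$ goes to $\tilde t_n$.

The error splits accordingly as $\mu=\mu_0+\dots+\mu_n$.

**Lemma 7.** *If $W$ is $A$-bounded, then $Q(\mu_0)\le CA^2t_1$ and $Q(\mu_n)\le CA^2/t_n$. For every $J\subset\{1,\dots,n-1\}$,*

$$Q\Big(\sum_{i\in J}\mu_i\Big)\le CA^2\sum_{i\in J}w(t_i)^2\Delta_i^{\alpha+1}.$$

*Proof.* By (4) and the triangle inequality,

$$Q(\mu_0)^{1/2}\le CA\int_0^{t_1}t^{-1/2}dt,\qquad Q(\mu_n)^{1/2}\le CA\int_{t_n/2}^\infty t^{-3/2}dt.$$

In the discrete model, $\mu_i=0$ unless its interval has an interior lattice point. In that case $\Delta_i>1/S$, the rounded interval has length at most $2\Delta_i$, and its interior lattice points exceed $t_i$. So in both models $\|\mu_i\|\le CAw(t_i)\Delta_i$. Apply Lemma 6. ∎

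**Lemma 8.** *Suppose $W$ has one sign. Suppose $N$ disjoint open intervals in $(0,\infty)$ have length $\ell$ and contain no lag, and that $|W|$ gives mass at least $b$ to the middle half of each. Then $Q(\mu)\ge cNb^2\ell^{\alpha-1}$ for every $\nu$.*

*Proof.* Put a rescaled copy of a fixed smooth nonnegative bump in each interval, equal to one on the middle half. Let $g$ be their sum. Then $|\langle\mu,g\rangle|\ge Nb$. Since $|\omega|^\alpha\le\ell^{-\alpha}(1+\ell^4\omega^4)$, we have $\int|\omega|^\alpha|\hat g|^2\le CN\ell^{1-\alpha}$. Duality finishes the proof. ∎

**Proof of Theorem 1.** By (1), (3) and (5), $\mathcal E(T)\asymp\min_\nu Q(\mu)$.

*Lower bounds.* An interval of length $\ell\ge2/S$ has at least $S\ell/4$ lattice points in its closed middle half. We apply Lemma 8 in four ways.

1. For finite $H$, take $(\ell,2\ell)$ with $\ell=2(1+H/S)$. Then $b\asymp\ell^{-\alpha/2}$, so $Q\ge cS/(S+H)$.
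2. If $d\le S/4$, cut $(1,2)$ into $2d$ equal intervals. At least $d$ contain no lag, and $b\asymp1/d$. So $Q\ge cd^{-\alpha}$.
3. If $d>S/4$, choose $d$ unused integers $j\in[1,2d]$ and intervals of length $1/S$ centered at $j/S$. We may take $b=c(S/d)^{\alpha/2}/d$, so $Q\ge cSd^{-\alpha-1}$.
4. For stride $k\ge2$, take $(0,\ell)$ with $\ell=\min(k/S,2)$. Then $b\asymp\ell^{1-\alpha/2}$, so $Q\ge c\ell$.

These give both lower bounds.

*Upper bound for free lags.* The forecast $x_0$ has bounded relative excess loss, so assume $H\ge S$ and $d\ge8$. Put $m=\lfloor d/2\rfloor$.

If $m\le S$, apply the interpolation rule to the points $(i/m)^{\alpha+1}$, $1\le i\le m$, and their reciprocals. Each term in Lemma 7, including the two end terms, is $O(m^{-\alpha-1})$. Hence $Q\le Cm^{-\alpha}$.

If $m>S$, use $1/S,\dots,m/S$ and the points $(m/S)(m/i)^{\alpha+1}$, $1\le i<m$. The intervals up to $m/S$ contribute no error. Each remaining term is $O((S/m)m^{-\alpha-1})$. Hence $Q\le CSm^{-\alpha-1}$.

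Both rules use at most $2m$ lags. Capping the points at $H/S$ only shortens or removes intervals, and adds at most $CS/H$ to the bound.

*Upper bound for stride $k$.* We may assume $k\le S\le(d-1)k$, since otherwise the claimed order is constant. Lemma 7 with $t_i=ik/S$ gives

$$Q\le C\Big(\frac kS+\frac kS\sum_{i\ge1}i^{-\alpha}+\frac S{(d-1)k}\Big).$$

When $k=1$, only $\mu_n$ is nonzero and the first two terms are absent. ∎

## Appendix C. The Lower Bound for Arbitrary Lags

**Proposition 9.** *Let $1<\beta<4$, let $\Omega$ be $(0,\infty)$ or $(0,1)$, and let $d\to\infty$. Let $T_d$ be finite sets such that $d^{-1}\sum_{t\in T_d}\delta_t\to\eta$ vaguely on $\Omega$. Let $\rho$ be the density of the absolutely continuous part of $\eta$.*

*Let $\mu_d$ be tempered distributions with continuous Fourier transforms. Suppose that on $\Omega$ they equal $W_d-\nu_d$, where the weights $W_d$ converge to $v$ and $\nu_d$ is any signed measure on $T_d$. For weights with Lebesgue densities,*

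$$\liminf d^\beta Q_\beta(\mu_d)\ge Z_\beta\int_\Omega v^2\rho^{-\beta}.$$

*In the discrete model with $d/S\to0$, the same holds with $\beta=\alpha$ and $V$ in place of $Q_\beta$.*

We use the convention $0\cdot\infty=0$.

*Proof.* Pass to a subsequence along which the left side is a limit, which we may assume finite. Then $Q_\beta(\mu_d)\to0$, using (5) in the discrete model. Consequently

$$\langle\mu_d,\phi\rangle\to0\qquad\text{for all }\phi\in C_c^\infty(\Omega).\tag{6}$$

**Step 1: separate the scales.** For $r>0$ put

$$M_r(\mu)=\frac1{2\pi}\int\frac{|\hat\mu(\omega)|^2}{(1+\omega^2/r^2)^2}\,d\omega.$$

Since $0<\beta<4$, scaling gives a constant $c_\beta>0$ with

$$|\omega|^{-\beta}=c_\beta\int_0^\infty(1+\omega^2/r^2)^{-2}\,r^{-\beta-1}\,dr.\tag{7}$$

Therefore

$$d^\beta Q_\beta(\mu_d)=c_\beta\int_0^\infty M_{\sigma d}(\mu_d)\,\sigma^{-\beta-1}\,d\sigma.\tag{8}$$

We will prove, for each fixed $\sigma>0$, that

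$$\liminf M_{\sigma d}(\mu_d)\ge\int_\Omega v^2\sum_{m\ne0}\big(1+(2\pi m\rho/\sigma)^2\big)^{-2}.\tag{9}$$

Set $r=\sigma d$ and pass to a subsequence realizing this lower limit. Completing the square in Fourier space gives, for every $g\in H^2$ with compact support in $\Omega$,

$$M_r(\mu_d)\ge2\langle\mu_d,g\rangle-\int(g-g''/r^2)^2.\tag{10}$$

**Step 2: a function equal to one at every lag.** Add the integers to $T_d$. This makes all gaps bounded and leaves $\eta$ unchanged. Let $\kappa(y)=(1+|y|)e^{-|y|}$, whose Fourier transform is $4(1+\omega^2)^{-2}$. On a gap $[t_0,t_0+\Delta]$, put $x=r\Delta$ and define

$$u(t)=\frac{\sum_{n\in\mathbb Z}\kappa(r(t-t_0)+nx)}{\sum_{n\in\mathbb Z}\kappa(nx)}.$$

At both endpoints $u=1$ and $u'=0$. So the pieces join to a function in $H^2_{\rm loc}$.

We have $|\kappa^{(j)}(y)|\le Ce^{-|y|/2}$ for $j\le2$, and the denominator is at least $(1-e^{-x})^{-1}$. Summing geometric series gives, uniformly in the gap length,

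$$|u^{(j)}(t)|\le Cr^je^{-r\operatorname{dist}(t,T_d)/2},\qquad j=0,1,2.\tag{11}$$

Put $b_m=1+(2\pi m/x)^2$, $P(x)=\sum_{m\in\mathbb Z}b_m^{-2}$ and $U=u-u''/r^2$. By Poisson summation, the Fourier coefficients of $u$ and $U$ on the gap are $b_m^{-2}/P(x)$ and $b_m^{-1}/P(x)$. Hence $0\le u\le1$, and by Parseval's identity

$$\int_{\rm gap}u=\int_{\rm gap}U=\int_{\rm gap}U^2=\frac{G(x)}r,\qquad G(x):=\frac x{P(x)}.\tag{12}$$

Poisson summation also gives $G(x)=4/\sum_n\kappa(nx)$. Summing this series,

$$G(x)=\frac{4(\cosh x-1)}{x+\sinh x},\qquad G'(x)=\frac{4y}{(1+y)^2}\quad\text{with }y=\frac{\sinh x}x.$$

As $x$ increases, $y$ increases from $1$ to $\infty$. So $G$ is increasing and **concave**, with $G(0+)=0$ and $G\le4$.

**Step 3: equal gaps maximize the mean of $u$.** Along a further subsequence, $u\to\theta$ weak-* in $L^\infty(\Omega)$, with $0\le\theta\le1$. By (11) and (12), the bounded functions $U-u$ and $U^2-u$ have primitives of size $O(1/r)$. So $U$ and $U^2$ also converge weak-* to $\theta$.

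Let $a_0+a_1x$ be a tangent line of $G$; both coefficients are nonnegative. For a compact interval $J\subset\Omega$, sum (12) over the gaps inside $J$ and bound the two boundary gaps by $4/r$ each:

$$\int_Ju\le\frac{a_0\,|T_d\cap J|}{\sigma d}+a_1|J|+\frac8r.$$

Thus $\int_J\theta\le a_0\eta(J)/\sigma+a_1|J|$. Lebesgue differentiation gives $\theta\le a_0\rho/\sigma+a_1$ almost everywhere. Taking the infimum over tangents at rational points,

$$\theta\le\frac\rho\sigma\,G(\sigma/\rho)=\frac1{P(\sigma/\rho)}\quad\text{a.e.},\tag{13}$$

where the right side is zero if $\rho=0$.

**Step 4: eliminate the unknown weights.** For $\phi,\psi\in C_c^\infty(\Omega)$, use in (10) the function

$$g=\phi-\psi u=(\phi-\psi)+\psi(1-u).$$

The first summand contributes $o(1)$ to $\langle\mu_d,g\rangle$, by (6). The second vanishes on $T_d$, so $\nu_d$ does not act on it. Hence

$$\langle\mu_d,g\rangle=\int\psi(1-u)\,dW_d+o(1)\longrightarrow\int v\psi(1-\theta).$$

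In the discrete model, replacing the lattice sum by an integral costs $o(1)$, because $|u'|\le Cr=o(S)$.

By (11), $g-g''/r^2=\phi-\psi U+O(1/r)$ on a fixed compact set. So (10) yields

$$\liminf M_r(\mu_d)\ge\int\big[2v\psi(1-\theta)-\phi^2+2\phi\psi\theta-\psi^2\theta\big].$$

By approximation in $L^2$, this holds for bounded measurable $\phi,\psi$ of compact support. For a compact $J\subset\Omega$, take $\psi=1_Jv/(\theta+\varepsilon)$ and $\phi=\theta\psi$. The right side is then at least $\int_Jv^2(1-\theta)/(\theta+\varepsilon)$.

Let $\varepsilon\downarrow0$ and $J\uparrow\Omega$. By (13),

$$\liminf M_r(\mu_d)\ge\int v^2(1/\theta-1)\ge\int v^2\big(P(\sigma/\rho)-1\big),$$

which is (9).

**Step 5: recombine the scales.** Apply Fatou's lemma to (8) and insert (9). Integrating in $\sigma$ with (7) gives

$$\liminf d^\beta Q_\beta(\mu_d)\ge\int v^2\sum_{m\ne0}|2\pi m\rho|^{-\beta}=Z_\beta\int v^2\rho^{-\beta}.$$

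For the discrete model, restrict (7) to $r\le Rd$. The resulting multiplier is at most $\min(|\omega|^{-\alpha},C(Rd)^{4-\alpha}\omega^{-4})$. Folded onto $[-\pi S,\pi S]$, it is at most

$$|\omega|^{-\alpha}+C(Rd)^{4-\alpha}S^{-4}\le\big(1+C(Rd/S)^{4-\alpha}\big)\,|2S\sin(\omega/2S)|^{-\alpha}.$$

So for fixed $R$,

$$d^\alpha V(\mu_d)\ge(1-o(1))\,c_\alpha\int_0^RM_{\sigma d}(\mu_d)\,\sigma^{-\alpha-1}\,d\sigma.$$

Apply Fatou's lemma and then let $R\to\infty$. ∎

## Appendix D. The Matching Construction

**Proposition 10.** *Assume the limiting regime of Theorem 2. Fix a continuous probability density $\rho\asymp w^{2a}$. Apply the interpolation rule to its $i/d$ quantiles, $1\le i<d$, capped at $H/S$. If the weights are $A$-bounded, then $d^\alpha V(\mu)\le CA^2$ for all large $d$, uniformly over such weights. If they also converge to $v$, then*

$$\limsup d^\alpha V(\mu)\le Z_\alpha\int_0^\infty v^2\rho^{-\alpha}.$$

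*Proof.* Before capping, the quantiles satisfy $t_i\asymp(i/(d-i))^{\alpha+1}$. Hence $t_{i+1}\le Ct_i$ and $\Delta_i\asymp1/(d\rho(t_i))$, so that

$$w(t_i)^2\Delta_i^{\alpha+1}\asymp d^{-\alpha-1}.$$

Lemma 7 and (5) give the uniform bound. They also show that the two end terms have energy $O(d^{-\alpha-1}+S/H)=o(d^{-\alpha})$. The sum of the other terms with $i\notin[\varepsilon d,(1-\varepsilon)d]$ has energy $O(\varepsilon d^{-\alpha})$.

The remaining middle intervals lie in a compact subset of $(0,\infty)$ and are eventually unaffected by the cap. Put

$$\mu^\circ=1_{[0,1]}\,dy-\tfrac12(\delta_0+\delta_1),\qquad q_l=Q\big(\mu^\circ,\mu^\circ(\cdot-l)\big).$$

Suppose $t_i\to t$ and $l$ is fixed. In the coordinate $y=d\rho(t)(t'-t_i)$, the measure $d\rho(t)\,\mu_{i+l}$ converges weakly to $v(t)\mu^\circ(\cdot-l)$. Rounding has no effect in the limit, because $d/S\to0$. By (4),

$$d^{\alpha+1}Q(\mu_i,\mu_{i+l})\to v(t)^2\rho(t)^{-\alpha-1}q_l.$$

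Both measures annihilate affine functions. Taylor's formula in each variable of (4) therefore bounds the left side in absolute value by $C_\varepsilon A^2(1+|l|)^{\alpha-5}$, which is summable in $l$.

The $q_l$ are the Fourier coefficients of the continuous periodic function

$$\omega\mapsto\sum_m|\hat\mu^\circ(\omega+2\pi m)|^2\,|\omega+2\pi m|^{-\alpha}.$$

At $\omega=0$ the term $m=0$ vanishes, and $\hat\mu^\circ(2\pi m)=-1$ for $m\ne0$. So $\sum_lq_l=Z_\alpha$. Dominated convergence now gives

$$d^\alpha Q\Big(\sum_{\rm middle}\mu_i\Big)\to Z_\alpha\int v^2\rho^{-\alpha},$$

with the integral taken between the $\varepsilon$ and $1-\varepsilon$ quantiles.

In the discrete model, the squared atoms of this middle part sum to $O_\varepsilon(1/d)$. Since $d^\alpha S^{1-\alpha}/d\to0$, (5) gives the same upper limit for $V$. Use the triangle inequality for $V^{1/2}$ and let $\varepsilon\to0$. ∎

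## Appendix E. Deduction of the Exact Constants

**Proof of Theorem 2.** Every sequence of lag sets has a subsequence with a vague limit $\eta$ of mass at most one. By (1), $\gamma^2S^{\alpha-1}/L_S^\infty\to K_\alpha$, with equality in the continuous model. So (3) and Proposition 9 give

$$\liminf d^\alpha\mathcal E(T_d)\ge K_\alpha Z_\alpha\int w^2\rho^{-\alpha}.$$

Hölder's inequality states that

$$\int w^{2a}\le\Big(\int w^2\rho^{-\alpha}\Big)^{a}\Big(\int\rho\Big)^{1-a}.$$

Since $\int\rho\le1$, the lower limit is at least $C_\alpha$. Proposition 10 with $\rho=\rho^*$ attains it.

Equality forces $\rho=\rho^*$, which leaves no mass for a singular part of $\eta$. So every vague limit of an optimal sequence is the probability measure $\rho^*dt$, and weak convergence follows. ∎

**Proof of Theorem 3.** For $\alpha<2$, $\gamma w$ is a probability density. A best forecast from patch means has a step function $\nu$ of integral one as its weight. Its error is $\mu=(\gamma w-\nu)\,dt$.

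*Lower bound.* The distributional derivative satisfies $Q_{\alpha+2}(\mu')=Q(\mu)$. On $(0,\infty)$ it equals $\gamma w'\,dt$ minus a measure on the $d+1$ endpoints. Apply Proposition 9 with $\beta=\alpha+2<4$, and then Hölder's inequality as above.

*Upper bound.* Take $t_0=0$ and the $i/d$ quantiles, $1\le i<d$, of $\rho\propto|w'|^{2/(\alpha+3)}$. Since $|w'|\asymp w/t$, we have $t_i\asymp(i/(d-i))^{\alpha+3}$. Replace $\gamma w$ by its mean on each patch, and spread the weight beyond $t_{d-1}$ over the last patch.

Lemma 6 bounds the energy of the first patch by $Ct_1$. The triangle inequality, as in Lemma 7, bounds that of the tail by $C/t_{d-1}$. Both are $O(d^{-\alpha-3})$.

Every other patch has an error $\mu_i$ of mass zero, with $\|\mu_i\|\le C|w'(t_i)|\Delta_i^2$. So $\|\mu_i\|^2\Delta_i^{\alpha-1}\le Cd^{-\alpha-3}$. By Lemma 6, the patches with $i\notin[\varepsilon d,(1-\varepsilon)d]$ have total energy $O(\varepsilon d^{-\alpha-2})$.

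For the middle patches, repeat the calculation of Appendix D with $\mu^\circ=(y-\frac12)1_{[0,1]}dy$. Now $(d\rho(t))^2\mu_{i+l}$ converges after rescaling to $\gamma w'(t)\mu^\circ(\cdot-l)$, so

$$d^{\alpha+3}Q(\mu_i,\mu_{i+l})\to\gamma^2w'(t)^2\rho(t)^{-\alpha-3}q_l.$$

Zero mass gives the dominating bound $C_\varepsilon(1+|l|)^{\alpha-3}$, which is summable because $\alpha<2$. In the periodized function, the term $m=0$ is $O(|\omega|^{2-\alpha})$ near zero, and $|\hat\mu^\circ(2\pi m)|=|2\pi m|^{-1}$ for $m\ne0$. Thus $\sum_lq_l=Z_{\alpha+2}$.

Letting $\varepsilon\to0$, the upper limit of $d^{\alpha+2}\mathcal E^{\rm patch}(d)$ is at most $K_\alpha Z_{\alpha+2}\int w'^2\rho^{-\alpha-2}$. This is the stated constant. ∎

**Proof of Corollary 4.** Keep the time unit $S$ and consider lead $s\le S$. By (2), its weights are $C(s/S)^{p-1}$-bounded. If $s/S\to\tau>0$, they converge to

$$v_\tau(t)=\frac{\gamma\,\tau^pt^{-p}}{t+\tau}.$$

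Since $S^{-1}\sum_{s\le S}(s/S)^{\alpha-2}\le C$, the upper bounds of Appendix B can be summed over $s$. The lower bounds follow from Theorem 1 at the leads $s\in[S/2,S]$.

For the constant, put $s=\lceil\tau S\rceil$ and integrate over $\tau\in(0,1]$. Use Fatou's lemma with Proposition 9. Use its reverse form with Proposition 10, where the dominating function is $C(1+\tau^{\alpha-2})$. We have

$$\sum_{s\le S}L_s^\infty\sim\frac{S\,L_S^\infty}{\alpha},\qquad \alpha\int_0^1v_\tau^2\,d\tau=\gamma^2\bar w^2,\qquad \bar w\asymp w.$$

The proof of Theorem 2 now applies with $\bar w$. ∎

**Proof of Corollary 5.** Put $\alpha=2h+1$. Since $X_0=0$, we may add the point $0$ and give the error measure mass zero. Its variance is $\Gamma(\alpha)\sin(\pi h)\,Q(\mu)$.

Proposition 9 on $(0,1)$ and Hölder's inequality give the lower bound. For the upper bound, interpolate between the $i/d$ quantiles, $0\le i\le d$, of $\rho\propto v^{2/(\alpha+1)}$. This density is bounded above and below, so the calculation for middle intervals in Appendix D applies to every interval. Neither step excludes $\alpha=2$.

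Finally, the functional equation of the zeta function gives $\Gamma(\alpha)\sin(\pi h)\,Z_\alpha=|\zeta(-2h)|$. ∎
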